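# Linear Controller that Operates Unmodified over Encrypted Data: A Time-Invariant Cryptosystem from Ring-LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a secret-key cryptosystem whose decryption is a finite impulse response filter over the integers modulo $q$. Decryption therefore commutes with every linear time-invariant system having integer matrices. An integer controller can be run on the ciphertexts as it is, with one word per sample, the same additions and multiplications, and no delay. The signals and the state are concealed, while the controller matrices are not. If the closed loop tolerates small perturbations, its performance is guaranteed for an infinite time horizon. Secrecy is proved for any prescribed number $T$ of words. For messages in $\mathbb Z_p$, a word has $O(\log(pT)\log\log T)$ bits, assuming that Ring-LWE with a modulus of this size is hard in prime cyclotomic rings. Under Ring-LWE in a single power-of-two ring, it has $O((\log p+\log^2T)\log T)$ bits. The main step is a reduction from Ring-LWE to Learning With Errors with a single Toeplitz matrix of $T$ rows, where $T$ may far exceed the length of the secret.

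## I. Introduction

Homomorphic encryption lets a networked controller compute the control input without seeing the signals of the plant [2], [3]. For dynamic controllers, the first difficulty was the repeated multiplication of the state by fractional numbers, which led to periodic resets [4]. Kim, Shim, and Han [1] removed this difficulty. They convert a linear controller into a linear time-invariant (LTI) system over $\mathbb Z_q$, and observe that its state may wrap around without harm. They also show that closed-loop stability absorbs the errors of a cryptosystem based on Learning With Errors (LWE) [5].

However, encryption greatly enlarges the converted controller. Even when the matrices are left unencrypted [1, Corollary 1], every scalar becomes a vector of $N+1$ residues, where $N$ is the lattice dimension. The device thus runs $N+1$ copies of the controller, and $N$ is typically a thousand or more.

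Several methods reduce this cost. Controllers based on Ring-LWE [6] pack a vector into one ciphertext and also conceal the matrices [7], [8], but they still process polynomials with $N$ coefficients at every step. Consecutive samples can be packed as well [9]. This amortizes the cost of filtering, but the evaluator must then handle the block boundaries. Additive masking [10] has short ciphertexts, but the actuator would have to run the controller on the masks.

In this paper, we show that the system over $\mathbb Z_q$ obtained in [1] can itself serve as the encrypted controller. Since scalar LTI filters commute with LTI systems, we take decryption to be a secret filter. The sensor adds an error to its message and applies the inverse filter. The resulting scheme has the following features.

- Each sample is encrypted to one element of $\mathbb Z_q$, and the controller performs exactly the operations of the unencrypted integer controller, modulo $q$.
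- The lattice dimension $N$ is the length of the filter at the plant. The word length is polylogarithmic in $p$ and in the number $T\ge N$ of protected words.
- Any integer state matrix is allowed. After initialization, the sensors and the actuator do not use the controller matrices.

The filter structure is that of a self-synchronizing scrambler [11]. The difficulty is to prove security. An eavesdropper sees one short secret convolved with one long random sequence, which is an LWE instance whose whole matrix is Toeplitz. We prove that this problem is hard under Ring-LWE, provided that the modulus is large enough in terms of the number of rows (Theorem 1 and Corollary 1). For any fixed polynomial number of rows, a polynomial modulus suffices under the assumption for prime cyclotomic rings.

To our knowledge, no such reduction was known. The closest results concern middle-product LWE [12], its rounding variant [13], and the related work [14]. A middle-product sample has fewer outputs than the secret has coefficients, and further outputs require independent samples. Toeplitz structure was used for parity with noise in [15], under a conjecture.

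From [12] and [14] we borrow the idea of reducing one polynomial modulo different ring polynomials. The lossy argument comes from [16], and its use for learning with rounding [17] comes from [18]. The new ingredient is an arbitrarily long pseudorandom sequence that is a combination, with small integer weights, of the shifts of very few short sequences.

Section II states the assumptions and the problem. Section III gives the cryptosystem, its security proof, and the encrypted controller. Section IV concludes.

*Notation:* Let $\mathbb Z_q=\{0,\dots,q-1\}$, and let $[a]_q$ be the representative of $a$ modulo $q$ in $[-q/2,q/2)$. The variable $x$ acts on sequences as the unit delay, so $(kc)(t)=\sum_jk_jc(t-j)$ for $k=\sum_jk_jx^j$. The infinity norm is $\|\cdot\|$. For a polynomial or polynomial matrix, $\|\cdot\|_1$ is the sum of the absolute values of all coefficients. The advantage of an algorithm in distinguishing two experiments is the absolute difference of its acceptance probabilities.

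## II. Preliminaries and Problem Formulation

### A. Ring Learning With Errors

Fix an integer $\sigma\ge1$, a prime $Q$, and integers $T\ge N\ge N_0$, where $N_0\ge24$ is a sufficiently large absolute constant. Fix also a running time $\tau$ and an advantage $\gamma$.

Let $f\in\mathbb Z[x]$ be monic. Consider an efficiently samplable tuple $(r,e_1,\dots,e_D)$ of integer polynomials of degree less than $\deg f$, with coefficients in $[-B,B]$. Let $g_1,\dots,g_D$ be independent and uniform in $\mathbb Z_Q[x]/(f)$. We call $(f,D,B)$ *hard* if, for some such tuple, no algorithm of time $\tau$ distinguishes
$$(g_i,\ g_ir+e_i)_{i=1}^D$$
from uniform with advantage greater than $\gamma$.

**Assumption 1.** One of the following holds.

(a) $N$ is a power of two, and $(x^N+1,\,T,\,N^\sigma)$ is hard.

(b) For every prime $\ell$ with $N/2<\ell<2T$, the triple $(\Phi_\ell,\,1,\,\ell^\sigma)$ is hard, where $\Phi_\ell=1+x+\dots+x^{\ell-1}$. □

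Both cases are the usual decision Ring-LWE assumption with a short secret. Their relation to worst-case problems on ideal lattices is treated in [6], [19], [20]. We use only the assumption as stated.

An *adversary* is an algorithm whose running time, together with the overhead of our reductions, is at most $\tau$. This overhead is polynomial in $T$, $\log Q$, and the size of the controller.

### B. Controller over Integers

Consider a controller with integer matrices,
$$
\begin{aligned}
z(t+1)&=Fz(t)+G\,(w(t)+\xi_w(t)),\qquad z(0)=\xi_0,\\
v(t)&=Hz(t)+J\,(w(t)+\xi_w(t))+\xi_v(t),
\end{aligned}\tag{1}
$$
where $z(t)\in\mathbb R^n$, $w(t)\in\mathbb Z^{d_w}$, and $v(t)\in\mathbb R^{d_v}$. The real vectors $\xi_0,\xi_w,\xi_v$ are perturbations. The plant input $u(t)$ is obtained by scaling and rounding $v(t)$.

The input $w(t)$ collects the quantized measurements and references. It may also contain a rounded copy of the scaled output, returned by the actuator as in [1]; the corresponding columns of $J$ are zero. We take the nominal initial state to be zero. Any other integer state can be loaded through extra inputs, one step before the loop is closed.

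Let $u'(t)$ be the plant input in the ideal design, and let $\epsilon>0$ be the allowed error.

**Assumption 2.** There exist $0<\delta\le1$ and $V\ge1$ with the following property. Whenever all perturbations have norm at most $\delta$, the closed loop of the plant and (1) satisfies $\|u(t)-u'(t)\|\le\epsilon$ and $\|v(t)\|\le V$ for all $t\ge0$. □

This is what the conversion of [1] provides. Suppose that a linear controller with rational matrices gives a bounded closed loop, which is stable under perturbations in the sense of [1, Assumption 1]. Then, for every $\epsilon>0$, it can be converted to an integer controller with the above property [1, Proposition 6 and proof of Theorem 2]. The plant may be nonlinear.

### C. Problem Formulation

The sensors and the actuator share a secret key. The controller knows $(F,G,H,J)$ and has no key. We seek a cryptosystem for which the encrypted controller is
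$$
\begin{aligned}
\zeta(t+1)&=F\zeta(t)+Gc(t)\bmod q,\\
c_v(t)&=H\zeta(t)+Jc(t)\bmod q,
\end{aligned}\tag{2}
$$
with $\zeta(t)\in\mathbb Z_q^n$, $c(t)\in\mathbb Z_q^{d_w}$, and $c_v(t)\in\mathbb Z_q^{d_v}$. The bound $\|u(t)-u'(t)\|\le\epsilon$ must hold for all time. Over a prescribed horizon, the words $c(t)$ must look uniform and independent of the signals.

### D. Why Ring-LWE Does Not Apply Directly

Multiplication modulo $x^N+1$ is convolution with a sequence satisfying $a(t+N)=-a(t)$. Its output repeats up to sign after $N$ steps. If fresh blocks of $a$ are concatenated instead, the window of the filter straddles two blocks. The output then involves partial inner products with the secret, which Ring-LWE samples do not supply.

Our reduction will therefore generate the secret filter itself. Ring-LWE is used only to replace the public sequence $a$ by a specially structured one.

## III. Main Result

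### A. Time-Invariant Cryptosystem

Let $2\le p<Q$ and $q=pQ$. Messages belong to $\mathbb Z_p$.

- **Key.** Draw $k_1,\dots,k_{N-1}$ independently and uniformly from the multiples of $p$ in $\mathbb Z_q$. Set $k=1+\sum_{j=1}^{N-1}k_jx^j$.
- **Initialization.** Start each stream with $N-1$ uniform words of $\mathbb Z_q$.
- **Encryption.** Given $m(t)$, draw $e(t)$ uniformly from $\{0,\dots,Q-1\}$ and output
$$c(t)=Qm(t)+e(t)-\sum_{j=1}^{N-1}k_jc(t-j)\bmod q.\tag{3}$$
- **Decryption.** Compute $(kc)(t)=Qm(t)+e(t)\bmod q$ and divide by $Q$.

Decryption returns the message with an error less than one. The filter $k$ commutes with addition, multiplication by integers, and delay, which are the only operations in (2).

### B. Pseudorandom Sequences with Few Generators

Define lengths $\nu_0=N$ and
$$
\nu_{j+1}=\begin{cases}2\nu_j&\text{in case (a),}\\ \min\{\lceil\nu_j^{3/2}\rceil,\,2T\}&\text{in case (b).}\end{cases}
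$$
Let $L$ be the first index with $\nu_L\ge2T$. From now on, the prime $Q$ is required to satisfy
$$
Q\ge W^{8L+16},\qquad W:=8pT\Gamma,\qquad\Gamma:=(\nu_0\nu_1\cdots\nu_L)^{\sigma+3}.\tag{4}
$$

In case (a), we have $L=O(\log T)$ and $\log\Gamma=O(\log^2T)$. In case (b), we have $L\le\lceil\log_{3/2}(\log 2T/\log N)\rceil$. Moreover, $\nu_0\cdots\nu_{L-1}\le(2T)^{1+2/3+4/9+\cdots}=(2T)^3$, so $\log\Gamma=O(\log T)$. The smallest admissible $Q$ therefore gives
$$
\log q=\begin{cases}O\big((\log p+\log^2T)\log T\big)&\text{in case (a),}\\ O\big(L\log(pT)\big),\quad L=O(\log\log T),&\text{in case (b).}\end{cases}\tag{5}
$$
The implied constants depend only on $\sigma$.

We first lengthen a random sequence by filtering it with small integer coefficients. For $(\nu,\nu')=(\nu_j,\nu_{j+1})$ with $j<L$, and a power series $h$, define
$$\operatorname{Mid}(h)=\sum_{0\le i<\nu'}h_{\nu+i}\,x^i.$$

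**Lemma 1.** Under Assumption 1, there is an efficiently samplable pair $\rho,\eta\in\mathbb Z[x]$ with $\|\rho\|_1,\|\eta\|_1\le6\nu'\nu^{\sigma+1}$ and the following property. Let $g\in\mathbb Z_Q[x]$ be independent of the pair and uniform of degree less than $\nu$. Then no adversary distinguishes $\operatorname{Mid}(g\rho+\eta)$ from uniform with advantage greater than $\nu\gamma/2$. □

*Proof:* We use the following fact. Let $\Phi$ be monic with $\Phi(0)=1$, and let $b$ be uniform over $\mathbb Z_Q$ of degree less than $\deg\Phi$. Then any $\deg\Phi$ consecutive coefficients of the series $b/\Phi$ are jointly uniform. Indeed, the first $\deg\Phi$ coefficients correspond bijectively to $b$, and the recurrence defined by $\Phi$ can be solved in both directions.

We define $\rho$ and $\eta$ as power series. Discarding their terms of degree at least $\nu+\nu'$ does not affect $\operatorname{Mid}$, and the norm bounds refer to these truncations.

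*Case (b).* For each prime $\ell\in(\nu/2,\nu]$, draw an independent pair $(r_\ell,e_\ell)$ from Assumption 1. Set
$$\rho=\sum_\ell\frac{r_\ell}{\Phi_\ell},\qquad\eta=\sum_\ell\frac{e_\ell}{\Phi_\ell}.$$
Since $1/\Phi_\ell=(1-x)/(1-x^\ell)$, each summand has coefficients bounded by $2\nu^\sigma$. There are at most $\nu/2$ summands and $2\nu'$ coefficients, which gives the norm bound.

Divide with remainder, $gr_\ell+e_\ell=\Phi_\ell h_\ell+b_\ell$. As $\deg h_\ell<\nu$,
$$\operatorname{Mid}(g\rho+\eta)=\operatorname{Mid}\Big(\sum_\ell b_\ell/\Phi_\ell\Big).$$
The pair $(g\bmod\Phi_\ell,\,b_\ell)$ is a Ring-LWE sample. Given a challenge pair, one can lift its first entry to a uniform $g$ and generate all the other remainders. Hence the $b_\ell$ can be replaced one at a time by independent uniform polynomials, at a cost of $\gamma$ each.

The $\Phi_\ell$ are pairwise coprime modulo $Q$, since their roots have order $\ell<Q$. By partial fractions, the sum now equals $b/\Phi$, where $\Phi=\prod_\ell\Phi_\ell$ and $b$ is uniform. The prime number theorem gives $\deg\Phi\ge\lceil\nu^{3/2}\rceil\ge\nu'$ for $\nu\ge N_0$, so the fact applies.

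*Case (a).* Let $f=x^\nu+1$ and $D=\nu/N\le T$. Write $g=\sum_{i<D}x^ig_i(x^D)$. From a tuple $(r,e_0,\dots,e_{D-1})$ of Assumption 1, form
$$\bar r=r(x^D),\qquad\bar e=\sum_{i<D}x^ie_i(x^D).$$
Then $(g,\ g\bar r+\bar e\bmod f)$ consists of $D$ Ring-LWE samples for $x^N+1$. With two independent copies $(\bar r_i,\bar e_i)$, set
$$\rho=\frac{\bar r_1}{f}+\frac{\bar r_2}{f^2},\qquad\eta=\frac{\bar e_1}{f}+\frac{\bar e_2}{f^2}.$$
Their first $3\nu$ coefficients are bounded by $4N^\sigma$, which gives the norm bound. Writing $g\bar r_i+\bar e_i=fh_i+b_i$, with $\deg h_i,\deg b_i<\nu$, we obtain
$$g\rho+\eta=h_1+\frac{b_1+h_2}{f}+\frac{b_2}{f^2}.$$
Replace $b_1$ by a uniform polynomial. Then $b_1+h_2$ is uniform and independent of $b_2$, so $b_2$ can be replaced as well. The total cost is $2\gamma$. The result is $\operatorname{Mid}(b/f^2)$ with $b$ uniform, and $\deg f^2=\nu'$. ∎

We now iterate Lemma 1. Filtering preserves a representation by shifts of short sequences, and taking a window damages it only near the two ends.

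**Lemma 2.** Under Assumption 1, there is an efficiently samplable $g\in\mathbb Z_Q[x]$ of degree less than $\nu_L$ that no adversary distinguishes from uniform with advantage greater than $2T\gamma$. Every outcome has the form
$$g=\sum_{i=1}^{2L+2}P_i\,r_i\bmod Q,\qquad\deg P_i<N,\qquad\sum_i\|r_i\|_1\le\Gamma,\tag{6}$$
where $P_i\in\mathbb Z_Q[x]$ and $r_i\in\mathbb Z[x]$. □

*Proof:* Let $g^{(0)}$ be uniform of degree less than $N$. Set $g^{(j+1)}=\operatorname{Mid}(g^{(j)}\rho+\eta)$, with a fresh pair from Lemma 1 at each level, and let $g=g^{(L)}$. Replacing $g^{(1)},g^{(2)},\dots$ in turn by uniform polynomials bounds the advantage by $\sum_{j<L}\nu_j\gamma/2\le2T\gamma$.

For (6), start from $g^{(0)}=1\cdot0+g^{(0)}\cdot1$. This has two generators, the first being $P_1=1$, and total weight $\Gamma_0=1$. Suppose that $g^{(j)}=\sum_iP_ir_i$ with $\sum_i\|r_i\|_1\le\Gamma_j$. Then
$$g^{(j)}\rho+\eta=\sum_iP_ir_i',$$
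where $r_1'=r_1\rho+\eta$ and $r_i'=r_i\rho$ for $i>1$.

Since $\deg P_i<N$, the polynomials $\operatorname{Mid}(P_ir_i')$ and $P_i\operatorname{Mid}(r_i')$ agree in degrees $N,\dots,\nu'-1$. Both vanish from degree $\nu'+N$ on. Summing over $i$ gives
$$g^{(j+1)}=\sum_iP_i\operatorname{Mid}(r_i')+P'\cdot1+P''\cdot x^{\nu'},\qquad\deg P',\deg P''<N.$$
Thus each level adds only two generators. The new total weight is at most
$$6\nu'\nu^{\sigma+1}(\Gamma_j+1)+2\le\nu'\nu^{\sigma+2}\,\Gamma_j=:\Gamma_{j+1},$$
because $\nu\ge24$. Hence $\Gamma_L\le\Gamma$. ∎

### C. Hardness for a Single Toeplitz Matrix

Let $s\in\mathbb Z_Q[x]$ be an efficiently samplable secret of degree less than $N$ such that
$$\Pr[s=s']\le Q^{-N/2}\quad\text{for every }s'.\tag{7}$$
For a sequence $a(t)\in\mathbb Z_Q$, $-N<t<T$, define
$$b(t)=(sa)(t)\bmod Q,\qquad\hat b(t)=R_t(b(t)),\qquad0\le t<T,$$
where
$$R_t(b)=\Big\lfloor\frac{pb+\theta(t)}{Q}\Big\rfloor\bmod p.$$
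The public offsets $\theta(t)\in\mathbb Z_Q$ are either all zero, or independent and uniform. The variables $s$, $a$, and $\theta$ are independent.

Let $a^\circ(t)$ be the coefficient of $x^{t+N-1}$ in the polynomial $g$ of Lemma 2. The next lemma shows that, with this input, the whole output sequence reveals little about $s$.

**Lemma 3.** Under Assumption 1 and (4), each value of $(g,\theta)$ has a set of *good* secrets with the following properties.

1. With $a=a^\circ$, the good secrets produce at most $2^NW^{2N(2L+2)}$ different sequences $\hat b$.
2. The probability over $(g,\theta,s)$ that $s$ is not good is at most $2T\gamma+2^{1-N}$. □

*Proof:* Call a time $t$ *critical* if $(pb(t)+\theta(t))/Q$ lies within $1/(8T)$ of an integer. Call $s$ good if it has fewer than $N$ critical times.

Suppose first that $a$ is uniform and $s\ne0$. The $b(t)$ are then independent and uniform, since the lowest nonzero coefficient of $s$ multiplies a new entry of $a$ at each time. As $p$ is invertible modulo $Q$, each time is critical with probability at most $1/(4T)+1/Q\le1/(2T)$. So $s$ fails to be good with probability at most $\binom TN(2T)^{-N}\le2^{-N}$. Also, $\Pr[s=0]\le2^{-N}$ by (7). Goodness can be tested efficiently, so Lemma 2 gives the second claim.

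For the first claim, fix a representation (6) and divide $[0,Q)$ into $W$ equal intervals. The *type* of $s$ records the interval containing each coefficient of each $sP_i\bmod Q$. There are at most $W^{2N(2L+2)}$ types.

If $s$ and $s'$ have the same type, every coefficient of
$$(s-s')g=\sum_i\big((s-s')P_i\big)\,r_i$$
is congruent modulo $Q$ to an integer of absolute value at most $\Gamma Q/W$. The two arguments of the floor function in $R_t$ therefore differ, modulo $p$, by at most $p\Gamma/W=1/(8T)$.

Fix one good secret in each type that has one. Every secret of that type has the same output at the noncritical times of the fixed secret. At each critical time, it has one of two outputs. So each type contributes at most $2^N$ sequences. ∎

Let $\hat b^*(t)=R_t(b^*(t))$, where the $b^*(t)$ are uniform in $\mathbb Z_Q$ and independent of each other and of everything else.

**Theorem 1.** Suppose that Assumption 1, (4), and (7) hold, and let $a$ be uniform. Then no adversary distinguishes $(a,\theta,\hat b)$ from $(a,\theta,\hat b^*)$ with advantage greater than
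$$\gamma_T:=6T^2\gamma+3T\,2^{-N}.\qquad\square$$

*Proof:* Replace the outputs by those of $\hat b^*$ one at a time, starting from the last. At the step with index $t_0$, the later inputs and outputs can be sampled independently. It therefore suffices to bound by $6T\gamma+3\cdot2^{-N}$ the advantage in distinguishing $\hat b(t_0)$ from $\hat b^*(t_0)$, given $\theta$, the inputs up to $t_0$, and the outputs before $t_0$.

In both experiments, replace $a(t)$ by $a^\circ(t)$ for $t\le t_0-N$. The last $N$ inputs
$$U=(a(t_0-N+1),\dots,a(t_0))$$
remain uniform. A reduction can sample $s$ and compute all outputs, so this change costs at most $4T\gamma$ in total by Lemma 2. We show that the two new experiments are statistically close.

Fix $(g,\theta)$, and partition the good secrets into classes $S$ according to their sequences in Lemma 3. The outputs up to time $t_0-N$ are constant on each class. The remaining times form the set
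$$I=\{t:\ \max(0,t_0-N+1)\le t\le t_0\}.$$
For $y\in\mathbb Z_p^I$ and $\beta\in\mathbb Z_Q^I$, define
$$
\varphi_y(\beta)=\Big(\mathbf 1[R_{t_0}(\beta_{t_0})=y_{t_0}]-\Pr[\hat b^*(t_0)=y_{t_0}]\Big)\prod_{t\in I\setminus\{t_0\}}\mathbf 1[R_t(\beta_t)=y_t].
$$
Write $b_I=(b(t))_{t\in I}$, which depends on $s$ and $U$. By the triangle inequality, the good secrets contribute at most
$$
\sum_S\sum_y\ \mathbb E_U\Big|\sum_{s\in S}\Pr[s]\,\varphi_y(b_I)\Big|\tag{8}
$$
to the statistical distance.

Each level set of $R_t$ is a cyclic interval of $\mathbb Z_Q$. Its indicator has Fourier coefficients bounded by $1/(2|\omega|)$ for $0<|\omega|<Q/2$. So the absolute values of all its Fourier coefficients sum to at most $1+\ln Q$. It follows that
$$
\varphi_y(\beta)=\sum_{\omega\in\mathbb Z_Q^I,\ \omega_{t_0}\ne0}\alpha_{y,\omega}\,e^{2\pi\mathrm i\langle\omega,\beta\rangle/Q},\qquad\sum_\omega|\alpha_{y,\omega}|\le(1+\ln Q)^N.
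$$
The terms with $\omega_{t_0}=0$ are absent because the first factor of $\varphi_y$ has mean zero.

Fix such an $\omega$. We have $\langle\omega,b_I\rangle=o(s)+\sum_{j<N}s_jU'_j$ modulo $Q$, where $o(s)$ does not depend on $U$ and
$$U'_j=\sum_{t\in I,\ t-j>t_0-N}\omega_t\,a(t-j).$$
Each $U'_j$ equals $\omega_{t_0}a(t_0-j)$ plus a combination of earlier entries of $U$. The map $U\mapsto U'$ is thus triangular and invertible, so $U'$ is uniform in $\mathbb Z_Q^N$. Orthogonality of characters yields
$$\mathbb E_U\Big|\sum_{s\in S}\Pr[s]\,e^{2\pi\mathrm i\langle\omega,b_I\rangle/Q}\Big|^2=\sum_{s\in S}\Pr[s]^2.$$
By the Cauchy–Schwarz inequality, Lemma 3, and (7), the sum (8) is at most
$$
\big(p(1+\ln Q)\big)^N\sum_S\Big(\sum_{s\in S}\Pr[s]^2\Big)^{1/2}\le\Big(\sqrt2\,p\,(1+\ln Q)\,W^{2L+2}Q^{-1/4}\Big)^N.
$$

This is at most $2^{-N}$. Indeed, the bound decreases in $Q$ on the range (4), so it is enough to check $Q=W^{8L+16}$. There the claim reads $2\sqrt2\,p\,(1+(8L+16)\ln W)\le W^2$, which follows from $L\le T$ and $W\ge192pT$.

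Adding the probability that $s$ is not good gives the total bound $4T\gamma+2^{-N}+2T\gamma+2^{1-N}$, as required. ∎

The same conclusion holds with independent additive errors in place of rounding.

**Corollary 1 (Toeplitz LWE).** Under the hypotheses of Theorem 1, let the $e(t)$ be independent and uniform in $\{0,\dots,Q-1\}$. Then no adversary distinguishes
$$\Big(a,\ \big((sa)(t)-\lfloor e(t)/p\rfloor\bmod Q\big)_{0\le t<T}\Big)$$
from uniform with advantage greater than $\gamma_T$. In case (b), if $p$ and $T$ are bounded by a fixed polynomial in $N$, then so is the smallest admissible $Q$. □

*Proof:* Take $\theta$ uniform and set $e(t)=(pb(t)+\theta(t))\bmod Q$. This sequence is uniform and independent of $(a,s)$. We have $Q\hat b(t)-\theta(t)\equiv pb(t)-e(t)$ modulo $pQ$, and hence
$$\big\lceil(Q\hat b(t)-\theta(t))/p\big\rceil\equiv b(t)-\lfloor e(t)/p\rfloor\pmod Q.$$
The same map applied to $\hat b^*$ gives independent uniform residues. The last claim follows from (5), since $L$ is then bounded. ∎

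We can now prove that the cryptosystem is secure.

**Theorem 2.** Suppose that Assumption 1 and (4) hold. Let $d$ streams of Section III-A share one key, each having at most $T/d$ words, initial words included. Consider an adversary who chooses each message after seeing all earlier words. Its advantage in distinguishing the words from independent uniform elements of $\mathbb Z_q$ is at most $\gamma_T+Tp/Q$. □

*Proof:* Let $a(t)=c(t)\bmod Q$ and $s=p^{-1}k\bmod Q$. The secret $s$ has $N-1$ independent uniform coefficients, so (7) holds.

Given the key, the past, and $m(t)$, the map $e(t)\mapsto a(t)$ in (3) is a bijection. We may therefore draw $a$ uniformly in advance, and let it determine the error. With $\theta=0$, this gives
$$e(t)=(ka)(t)\bmod Q=pb(t)-Q\hat b(t).$$
Since $k\equiv1$ modulo $p$, the word $c(t)$ is determined by
$$c(t)\equiv a(t)\pmod Q,\qquad c(t)\equiv Q\big(m(t)-\hat b(t)\big)\pmod p.\tag{9}$$

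Assign disjoint subintervals of $[0,T)$ to the streams. Then (9) simulates all of them from $(a,\hat b)$. For the initial words, the residues modulo $p$ are drawn uniformly. By Theorem 1, we may replace $\hat b$ by $\hat b^*$ at a cost of $\gamma_T$. Each $\hat b^*(t)$ is within statistical distance $p/Q$ of uniform on $\mathbb Z_p$, and uniform values make the words in (9) uniform. ∎

### D. Controller over Encrypted Data

Two issues remain. The state of (2) must be consistent with the initial contents of the filters. Also, encryption errors reach the plant and affect later messages, and leakage of such errors is known to be dangerous [21]. We treat the first issue with auxiliary streams, and the second with the standard method of adding a larger independent noise [22].

Define the integer polynomials and polynomial matrices
$$\chi=\det(I-xF),\qquad A=x\operatorname{adj}(I-xF)\,G,\qquad K=HA+\chi J.$$
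They have degree at most $n$, and they satisfy
$$\chi(0)=1,\qquad A(0)=0,\qquad A=xFA+x\chi G.\tag{10}$$
The transfer matrix of (1) is $K/\chi$. Let $C=\max\{\|\chi\|_1,\|A\|_1,\|K\|_1\}$, and choose integers $M$, $\Lambda$, and $p$ with
$$M\ge C,\qquad\Lambda\ge M/\delta,\qquad p>2\Lambda V.\tag{11}$$

*Set-up.* The key holder generates $d_w$ auxiliary streams, collected in a vector $\tilde c(t)$. Each consists of $N-1$ initial words followed by encryptions of zero at times $-n,\dots,-1$, with errors $\tilde e(t)$. It then sets, modulo $q$,
$$c(t)=(\chi\tilde c)(t),\quad c_v(t)=(K\tilde c)(t)\quad(-N<t<0),\qquad\zeta(0)=(A\tilde c)(0).\tag{12}$$
These values initialize the encrypting filters, the decrypting filter, and the controller.

*Inputs.* For $t\ge0$, each component of $c$ is continued by (3), with the message vector $\Lambda w(t)+f_w(t)\bmod p$. Here $f_w(t)$ is fresh and uniform in $\{0,\dots,M-1\}^{d_w}$.

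*Controller.* The controller runs (2).

*Actuator.* With $f_v(t)$ fresh and uniform in $\{0,\dots,QM-1\}^{d_v}$, the actuator computes
$$v(t)=\frac{[(kc_v)(t)+f_v(t)]_q}{Q\Lambda}.\tag{13}$$

To state secrecy, we let the adversary play the role of the plant as well. In the *real experiment*, it sees the set-up words $\tilde c$, all words $c(t)$, and all decrypted outputs $v(t)$. It chooses each component of $w(t)$ adaptively. In particular, it can compute everything held by the controller.

In the *ideal experiment*, the set-up words and the words $c(t)$, $t\ge0$, are independent and uniform. The output is computed without them, as
$$v(t)=\frac{[Q\bar v(t)+f_v(t)]_q}{Q\Lambda},\tag{14}$$
where $\bar v$ is the response of the unperturbed system (1) to the input $\Lambda w+f_w$.

**Theorem 3.** Let $(F,G,H,J)$ be any integer matrices, and let (11) hold.

1. Under Assumption 2, the controller (2) with (12) and (13) guarantees $\|u(t)-u'(t)\|\le\epsilon$ for all $t\ge0$ and all outcomes of the random choices.
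2. Let Assumption 1 and (4) hold, and let $d_w(T_0+N+n)\le T$. Then no adversary distinguishes the real and ideal experiments over $T_0$ steps with advantage greater than
$$\gamma_T+\frac{Tp}{Q}+\frac{T_0(d_w+d_v)C}{M}.\qquad\square$$

*Proof:* 1) Put $\zeta(t)=(A\tilde c)(t)$ also for $-N<t<0$. By (10) and (12), the equations (2) hold for all $t>-N$. Applying $k$ shows that $(k\zeta,kc,kc_v)$ satisfies (2) for all $t\ge0$. Modulo $q$, we have
$$(k\zeta)(0)=(A\tilde e)(0),\qquad(kc)(t)=Q\Lambda w(t)+E(t),\qquad E(t):=Qf_w(t)+e(t).$$

Now consider the closed loop of (1) with the perturbations
$$\xi_0=\frac{(A\tilde e)(0)}{Q\Lambda},\qquad\xi_w(t)=\frac{E(t)}{Q\Lambda},\qquad\xi_v(t)=\frac{f_v(t)}{Q\Lambda}.$$
By (11), they have norm at most $\delta$. The output of this loop therefore satisfies $\|Q\Lambda v(t)\|\le Q\Lambda V<q/2$.

We compare the two loops by induction. Suppose that their outputs agree before time $t$, and that $Q\Lambda z(t)$ is an integer vector congruent to $(k\zeta)(t)$. Both conditions hold at $t=0$. The measurements at time $t$ then agree, so
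$$Q\Lambda v(t)\equiv(kc_v)(t)+f_v(t)\pmod q.$$
By the bound above, (13) recovers $v(t)$ exactly. The inputs returned by the actuator agree as well, and the congruence of the states persists at $t+1$. The two loops thus have the same plant input for all time, and Assumption 2 gives the claim.

2) The real experiment depends on $f_w$ and $e$ only through $E$. The entries of $E$ are independent and uniform in $\{0,\dots,QM-1\}$. We make three changes.

First, extend $\tilde e$ to $t\ge0$ by fresh uniform errors, and replace $E(t)$ by $Qf_w(t)+(\chi\tilde e)(t)$. Given the past, each new entry is uniform on the same interval shifted by at most $QC$. This change has statistical distance at most $T_0d_wC/M$.

Define $\tilde m(t)=0$ for $t<0$, and let $\chi\tilde m=\Lambda w+f_w$ modulo $p$ for $t\ge0$. Continue $\tilde c$ by (3), with messages $\tilde m$ and errors $\tilde e$. For $t\ge0$,
$$k\chi\tilde c=Q\Lambda w+Qf_w+\chi\tilde e=kc\pmod q.$$
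Since $k_0=1$ and the initial words agree, we have $c=\chi\tilde c$ at all times. By (10), it follows that $c_v=K\tilde c$, and so
$$kc_v=QK\tilde m+K\tilde e=Q\bar v+K\tilde e\pmod q.$$

Second, replace $K\tilde e+f_v$ by $f_v$ in (13). Each entry of $K\tilde e$ is at most $QC$ in absolute value, so this change has statistical distance at most $T_0d_vC/M$. The output is now (14).

The experiment now uses the key and the errors $\tilde e$ only to encrypt $\tilde m$. Third, by Theorem 2, replace $\tilde c$ by uniform words, at a cost of $\gamma_T+Tp/Q$. Since $\chi(0)=1$, the words $c(t)=(\chi\tilde c)(t)$, $t\ge0$, are then uniform and independent of the set-up words. This is the ideal experiment. ∎

**Remark 1.** Part 1 places no restriction on the eigenvalues of $F$. As in [1], the state may wrap around, and the feedback suppresses the accumulated errors. Since the errors are bounded, no event of small probability is neglected. □

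### E. Parameter Design

Given a horizon $T_0$ and a statistical security level $\kappa$, take
$$T=d_w(T_0+N+n),\quad M=2^\kappa T_0(d_w+d_v)C,\quad\Lambda=\lceil M/\delta\rceil,\quad p=\lfloor2\Lambda V\rfloor+1.$$
Let $Q$ be the smallest prime satisfying (4), and put $\mathsf b=\kappa+\log(Td_vCV/\delta)$.

**Corollary 2.** Suppose that Assumptions 1 and 2 hold with these parameters. Then the controller (2) meets the performance bound for all time, and the advantage over $T_0$ steps is at most $\gamma_T+2^{1-\kappa}$. Its words have $O((\mathsf b+\log^2T)\log T)$ bits in case (a), and $O(\mathsf b\log\log T)$ bits in case (b). □

*Proof:* By (4), we have $Tp/Q\le1/p\le2^{-\kappa}$. Also, $\log p=O(\mathsf b)$. Apply Theorem 3 and (5). ∎

**Remark 2.** Computational security is increased by lengthening the filter $k$, which affects the word length only through $\log T$. In contrast, every ciphertext handled by the controllers of [1], [7], and [8] contains at least $N$ residues. At the plant, each word costs $N-1$ multiplications, about as many as an LWE encryption or decryption of dimension $N$. □

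**Remark 3.** The comparison in Remark 2 is asymptotic. The constants in (4) are large, and we do not propose concrete parameters or report an implementation. The scheme also requires every word to be delivered in order. Finally, it corresponds to the additive design of [1, Corollary 1]; it does not conceal the matrices, as [1, Theorem 2] does. □

## IV. Conclusion

We have shown that a linear controller with known integer matrices can operate over encrypted data without any change to its equations. The only cost to the controller is a longer word. Performance holds for an infinite time horizon when the loop tolerates small perturbations, and secrecy holds over any prescribed horizon under Ring-LWE. The proof establishes the hardness of LWE with a single Toeplitz matrix of any prescribed height, for a sufficiently large modulus. It remains open whether the modulus can be made independent of the horizon, and whether a public-key version exists.
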